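# Testability of Confounding in Partially Observable Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks which environment Importance Sampling (IS) evaluates when data from a Partially Observable Markov Decision Process (POMDP) are confounded. IS is known to be wrong about the true POMDP. We show that, under positivity and invertibility conditions, persistent confounding makes it wrong about every finite POMDP, of any size. Equivalently, no finite POMDP driven by a policy of the observed history can produce the same data. For almost every confounded POMDP, even with two states, reproducing $L$ steps without confounding takes exponentially many states in $L$. A bound $N$ on the number of states, however loose, therefore makes sequential ignorability testable from a single observational dataset. We give a test with exact finite-sample validity. For a family of environments with $j$ hidden bits, we show that $\exp(\Theta(N^{1/j}))$ logged steps are necessary and sufficient.

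## 1 Introduction

Off-policy evaluation (OPE) estimates the value of an evaluation policy from trajectories logged under a behavior policy. Tennenholtz, Mannor, and Shalit (2020) posed this problem for POMDPs in which the behavior policy acts on the unobserved state. Besides their identification formulas, they studied IS with propensities computed from the observed history. They gave a sufficient condition for its unbiasedness, and an example in which it is badly biased.

Their example invites a further question. The IS estimates are mutually consistent, in that they are the exact values of some history-dependent environment. Is that environment a POMDP? If it were, an analyst could fit a somewhat larger model, declare the log unconfounded, and never be contradicted by the data.

There are reasons to expect a positive answer. Ignorability is untestable in unrestricted models. In linear-Gaussian systems the model need not even grow, since the Kalman filter that treats actions as measurements is again a linear system of the same order (see Gevers and Anderson 1981 for such feedback representations).

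Our main finding is that **a persistently confounded log is, apart from degenerate cases, inconsistent with every unconfounded finite POMDP**. Section 3 proves this under explicit conditions, allowing time-dependent behavior policies and more states than observations. Section 4 treats Decoupled POMDPs. Section 5 shows that the number of states needed is typically exponential in the horizon, derives a test, and determines its sample complexity on a family of examples.

**Medical Treatment:** A patient has a hidden binary condition, initially uniform, which flips with a fixed probability between visits. A recorded test reports it correctly with probability $0.9$. The physician knows the condition and prescribes the matching one of two drugs with probability $2/3$. Neither drug has any effect. Now suppose an analyst claims that the physician used only the medical record, in an arbitrarily complicated way. For all but finitely many flip probabilities, any POMDP supporting this claim over twenty decisions has more than half a million states.

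## 2 Preliminaries

### Partially Observable Markov Decision Process

A POMDP has finite state, action and observation spaces $\mathcal U,\mathcal A,\mathcal Z$, of sizes $n,k,m$. Its parameters are an initial distribution $\nu_0$, column-stochastic transition matrices $T_a$, and an $m\times n$ observation matrix $O$ with entries $O(z|u)$. We write $O_z=\mathrm{diag}(O(z|\cdot))$, and $\mathbf 1$ for the all-ones vector.

Let $\mathcal H_t$ be the set of observable histories $h_t=(z_0,a_0,\dots,a_{t-1},z_t)$. An *observable policy* is any kernel $\pi(a|h)$. Under such a policy, a POMDP $\mathcal M$ gives $h_t$ the probability $\Pi(h_t)Q_{\mathcal M}(h_t)$, where

$$
\Pi(h_t)=\prod_{i<t}\pi(a_i|h_i),\qquad
Q_{\mathcal M}(h_t)=\mathbf 1^\top O_{z_t}T_{a_{t-1}}\cdots O_{z_1}T_{a_0}O_{z_0}\nu_0 .
$$

Evaluation policies $\pi_e$ are observable. A *behavior policy* is a sequence of kernels $\pi_b^{(t)}(a|u)$. It induces a measure $P^b$, whose restriction to observable histories we call the *log*. Time $t$ is *confounded* if $\pi_b^{(t)}(\cdot|u)$ varies with $u$.

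### Importance Sampling

For a return $f:\mathcal H_L\to\mathbb R$ and a log of full support, the IS estimator of Tennenholtz et al. has mean

$$
\mathrm{IS}(\pi_e,f)=\mathbb E^b\Big[f(h_L)\prod_{i<L}\frac{\pi_e(a_i|h_i)}{P^b(a_i|h_i)}\Big]
=\sum_{h\in\mathcal H_L}f(h)\,\Pi_e(h)\,Q^b(h),
\tag{1}
$$

where $Q^b(h_t)=P^b(z_0)\prod_{i<t}P^b(z_{i+1}|h_i,a_i)$. This is the g-formula of Robins (1986). For a continuation $g$ of $h$, consisting of action–observation pairs, put $Q^b(g|h)=Q^b(hg)/Q^b(h)$.

**Definition 1.** A POMDP $\mathcal M$ *explains* the log up to time $L$ if, under some observable policy, it generates $P^b$ on $\mathcal H_L$. Let $N^*(L)$ be the least number of states of such a POMDP.

No positivity or rank condition is placed on $\mathcal M$, and its policy may have unlimited memory.

**Lemma 1.** *Suppose $\mathcal M$ has $N$ states and explains the log up to time $L$. Then $Q^b=Q_{\mathcal M}$ on histories of positive probability ending by time $L$. Every matrix $(Q^b(g|h))_{h,g}$ in which all $hg$ are such histories has rank at most $N$.*

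*If the log has full support, the following are equivalent:*

1. *$\mathcal M$ explains the log up to time $L$.*
2. *$Q_{\mathcal M}=Q^b$ on $\mathcal H_L$.*
3. *For all $\pi_e$ and $f$, $\mathrm{IS}(\pi_e,f)$ is the value of $\pi_e$ in $\mathcal M$.*

*Proof.* See Appendix B.

Thus $N^*(L)$ is the size of the smallest POMDP for which IS is unbiased. The transition condition in Assumption 1 of Tennenholtz et al., imposed for all $\pi_e$, says that the true POMDP explains its own log.

## 3 Explaining Confounded Logs in POMDPs

Put $L_N=(3N)^{2n-1}$.

**Theorem 1 (No Finite Explanation).** *Let $\nu_0$, $O$ and $\pi_b$ be strictly positive, and let every $T_a$ be invertible.*

*(i) Suppose $O$ has rank $n$. If some time $t$ with $L_N\le t<L$ is confounded, then $N^*(L)>N$. A single finite POMDP explains the log at all horizons if and only if finitely many times are confounded.*

*(ii) Suppose only that the columns of $O$ are distinct. If all times $t<L_N$ are confounded and $L\ge L_N$, then $N^*(L)>N$.*

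*(iii) Suppose the columns of $O$ are distinct and $\pi_b$ is stationary. Then either $\pi_b$ ignores the state, and IS is unbiased, or $N^*(L)>L/n$ for every $L$.*

*Proof.* See Appendix A.

There is no genericity assumption and no lower bound on the strength of confounding. In part (i), one confounded decision suffices to exclude $N$ states. Parts (ii) and (iii) apply with binary observations and any number of states.

The proof rests on a tension between two facts. IS conditions on each action and divides by its probability, which creates a ratio of linear functions of the belief. Bounded rank, on the other hand, forces the finite-dimensional space of predictions to be invariant under multiplying the belief by observation likelihood ratios. No such space can contain a nonconstant ratio of this kind.

The linear growth in part (iii) is optimal. Take $n=m=k=2$, $T_a=I$, uniform $\nu_0$, and $O(u|u)=\pi_b(u|u)=2/3$. Up to time $L$, the posterior odds are $2^i$ with $|i|\le 2L+1$. Storing $i$ and the last observation gives $N^*(L)\le 8L+6$.

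The conditions on $O$ and $T_a$ cannot simply be removed. If $O=I$, the behavior policy is observable. If all columns of $O$ coincide, one state explains the log.

For singular transitions, let $u_t=(u_t^1,u_t^2)$, where $u_t^1$ is a fresh fair bit and $u_{t+1}^2=u_t^1$. Let $z_t$ consist of independent noisy copies of both bits, and let $\pi_b$ depend only on $u_t^1$. Then IS is biased. Yet $P^b(z_{t+1}|h_t,a_t)$ depends only on $(z_t,a_t)$, so four states explain the log. Confounding that the dynamics erase completely can therefore go undetected.

## 4 Decoupled POMDPs

In a Decoupled POMDP (Tennenholtz et al. 2020), the state is a pair $(z,u)$ with $z$ observed. The unobserved part emits an independent observation $o\sim O(\cdot|u)$, and the behavior policy is $\pi_b^{(t)}(a|u,z)$. Let $T_{z,a,z'}$ be the $n\times n$ matrix with entries $P(z',u'|z,u,a)$.

**Theorem 2 (Decoupled POMDPs).** *Let $O$ be strictly positive. Fix a path $(z_0,a_0,\dots,z_L)$ along which $\nu_0(z_0,\cdot)$ and all $p_t=\pi_b^{(t)}(a_t|\cdot,z_t)$ are positive, and all $T_{z_t,a_t,z_{t+1}}$ are invertible. Suppose that either*

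*(i) $O$ has rank $n$, and $p_t$ is a nonconstant vector for some $L_N\le t<L$; or*

*(ii) $O$ has distinct columns, $L\ge L_N$, and $p_t$ is nonconstant for all $t<L_N$.*

*Then no Decoupled POMDP with at most $N$ unobserved states explains the log up to time $L$.*

*Proof.* See Appendix A.

One path of observed states suffices, and the horizon does not depend on $|\mathcal Z|$. The theorem also covers finite-valued noisy rewards that are logged and visible to the competing policy, since the last reward can be included in $z$.

## 5 Testing for Confounding and its Limitations

### Typical Size of an Explanation

For typical parameters, a horizon of order $\log N$ already excludes $N$ states.

**Theorem 3 (Exponential Growth).** *Let $n,m,k\ge2$. For Lebesgue-almost every $(\nu_0,O,T,\pi_b)$ with $\pi_b$ stationary, and for all $L\ge2$,*

$$
k(km)^{\lfloor L/2\rfloor-1}\;\le\; N^*(L)\;\le\; 2m(km)^L .
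$$

*The same holds for almost every parameter when the behavior policy has the form $\pi_b(a|u,z)$.*

*Proof.* See Appendix A.

The lower bound comes from an explicit family. Let $\mathcal U=\{+1,-1\}$, let $\nu_0$ be uniform, and let $O$ and a stationary $\pi_b$ be positive. Under every action, the state is retained with probability $(1+\epsilon)/2$. Put

$$
\zeta_z=\log\frac{O(z|{+1})}{O(z|{-1})},\qquad
\beta_a=\log\frac{\pi_b(a|{+1})}{\pi_b(a|{-1})}.
$$

**Definition 2.** This model is *separated* if the $(k+1)(m+1)$ numbers $0,\beta_a,\zeta_z,\beta_a+\zeta_z$ are distinct, with least gap $\Delta$, and $0<\epsilon\le\min\{1/14,\tanh(\Delta/6)\}$.

Separated models exist for all $m,k\ge2$, because any finite list of reals containing both signs is a list of log-likelihood ratios.

The medical example is separated at $\epsilon=1/14$, with $\Delta=\log2$. For $L=20$, Lemma 3 in the appendix gives a nonzero minor of order $2\cdot4^9=524{,}288$. This minor is rational in $\epsilon$ and so has finitely many zeros, which proves the claim in the introduction.

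### A Test

Let $\mathsf H_N$ be the hypothesis that the data come from a POMDP with at most $N$ states under an observable policy. We are given $S$ independent histories of length $L$.

Let $J$ be the number of probabilities $P^b(z_0)$ and $P^b(z|h,a)$ that enter $Q^b$. Around the empirical frequency of each, place an interval of half-width $\sqrt{\log(2J/\alpha)/(2S')}$, where $S'$ counts its conditioning event. Omit the interval if $S'=0$.

**Reject if no POMDP $\mathcal M$ with at most $N$ states has all the corresponding probabilities $Q_{\mathcal M}(z_0)$ and $Q_{\mathcal M}(haz)/Q_{\mathcal M}(h)$ defined and inside their intervals.**

**Proposition 1.** *Under $\mathsf H_N$, the test rejects with probability at most $\alpha$. If the log has full support and $N^*(L)>N$, its rejection probability tends to one as $S\to\infty$.*

*Proof.* See Appendix A.

A rejection means that the log is confounded or that the bound $N$ is false. For the logs of Theorem 1(iii) and Theorem 3, no value of $N$ is large enough to hide the confounding.

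### The Cost of a Loose Bound

A large $N$ does cost data. The next result determines how much, for any test.

**Theorem 4 (Sample Complexity).** *Fix a separated model and an integer $j\ge1$. Let the log come from $j$ independent copies run in parallel, viewed as one POMDP with $2^j$ states. There are constants $c,C>0$ such that, for all sufficiently large $N$:*

*(i) For some $L\le C\log N$ and all $S\ge\exp(CN^{1/j})$, the test above at level $0.1$ rejects with probability at least $0.9$.*

*(ii) For every $L$, any level-$0.1$ test of $\mathsf H_N$ that rejects with probability at least $0.9$ requires $SL\ge\exp(cN^{1/j})$.*

*Proof.* See Appendix A.

For part (ii), we construct unconfounded POMDPs that approach the confounded log exponentially fast in $N^{1/j}$. This describes how the classical untestability of ignorability returns as the bound on the number of states is relaxed.

## 6 Related Work

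**Off-Policy Evaluation:** The identification results of Tennenholtz et al. (2020) were extended by Nair and Jiang (2021), Bennett and Kallus (2021), and Shi et al. (2022). Kuang et al. (2025) give finite-sample bounds. Nair and Jiang also construct a corrected IS estimator under rank and distinctness conditions. These works assume a proxy structure and use it to remove bias. Zhang and Jiang (2025), Jajoo (2026), and Luo et al. (2026) study the hardness of OPE when the behavior policy is observable, which is our null hypothesis. Ortega et al. (2021) describe how conditioning on actions misleads sequence models. We know of no earlier result on whether the resulting model is a finite POMDP.

**Causal Inference:** Existing ways to detect hidden confounding use negative controls (Lipsitch, Tchetgen Tchetgen, and Cohen 2010), generic linear mechanisms (Janzing and Schölkopf 2018), or many environments with independently varying mechanisms (Karlsson and Krijthe 2023). The last is closest in aim. Our test uses one environment. Its null lets actions depend on every recorded variable, so no such variable is assumed to be a negative control. What it assumes instead is a bound on the number of states.

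**POMDPs and Automata:** The rank bound in Lemma 1 is classical (Carlyle and Paz 1971; Singh, James, and Rudary 2004). Bowling et al. (2006) estimate $Q^b$ by products of conditional frequencies. Beliefs can take infinitely many values even without confounding (Blackwell 1957), so that fact alone does not imply unbounded rank.

Our proofs borrow several tools. The first step of Lemma 2 is a bounded-degree form of the fact that a Zariski-closed semigroup of invertible matrices is a group (see Derksen, Jeandel, and Koiran 2005). Theorem 1(iii) uses the standard equivalence argument for weighted automata (Tzeng 1992). Lemma 4 combines invariant polyhedral cones (Heller 1965) with Taylor expansion of analytic transfer operators (Ruelle 1976).

## 7 Conclusion and Future Work

Under the conditions of Theorem 1, persistent confounding makes IS evaluate an environment that no finite POMDP realizes. The discrepancy appears in the observed data, and it makes ignorability testable once the number of states is bounded.

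Our matching sample complexity bounds cover products of separated models only, and we make no claim about the running time of the test. Two questions remain open: the sample complexity for general POMDPs, and a characterization of the singular transition matrices for which a finite explanation exists.

## Appendix A: Main Results

### Proof of Theorem 1

Theorems 1 and 2 follow from one auxiliary lemma, proved in Appendix B.

Let $O$ be a positive observation matrix. Let $\nu,p_0,\dots,p_{L-1}\in\mathbb R^n$ be positive vectors, and let $M_0,\dots,M_{L-1}$ be invertible nonnegative matrices. For observation words $h=(z_0,\dots,z_t)$, define

$$
y_{z_0}=O_{z_0}\nu,\qquad y_{hz}=O_zM_ty_h,\qquad q(z|h)=\frac{\mathbf 1^\top y_{hz}}{p_t^\top y_h}.
$$

Extend $q$ to words by $q(\emptyset|h)=1$ and $q(zg|h)=q(z|h)\,q(g|hz)$.

**Lemma 2.** *Under condition (i) or (ii) of Theorem 2, there is a time $t$ for which the matrix $(q(g|h))$, with $h\in\mathcal Z^{t+1}$ and $|g|\le L-t$, has rank greater than $N$.*

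**Parts (i) and (ii).** Choose actions $a_t$ so that $p_t=\pi_b^{(t)}(a_t|\cdot)$ is nonconstant at every confounded time. Set $\nu=\nu_0$ and $M_t=T_{a_t}\mathrm{diag}(p_t)$. Along these actions, $y_h(u)=P^b(h,u_t=u)$ and $q(g|h)=Q^b(g|h)$. Lemmas 1 and 2 give $N^*(L)>N$. In case (i), infinitely many confounded times therefore exclude every $N$.

Conversely, suppose no time $t\ge t_0$ is confounded, where $t_0\ge1$. Use the state space $\mathcal H_0\cup\dots\cup\mathcal H_{t_0-1}\cup\mathcal U$, with initial law $P^b(z_0)$. A history emits its last observation. Under action $a$, it moves to $haz$ with probability $P^b(z|h,a)$, except that $h\in\mathcal H_{t_0-1}$ moves to $u$ with probability $P^b(u_{t_0}=u|h,a)$. On $\mathcal U$, use the original POMDP. Under the observable policy $P^b(a|h)$, this model generates the log at all horizons.

**Part (iii).** If $\pi_b$ ignores the state, it is observable and Lemma 1 applies. Otherwise, suppose some $\mathcal M$ with $N\le L/n$ states explains the log up to time $L$.

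Let $x_h\in\mathbb R^N$ be the matrix product defining $Q_{\mathcal M}(h)=\mathbf 1^\top x_h$. Let $y_h(u)=P^b(h,u_t=u)$ and $p_a=\pi_b(a|\cdot)$. There are fixed matrices with $x_{haz}=\hat B_{az}x_h$ and $y_{haz}=B_{az}y_h$. By Lemma 1,

$$
(\mathbf 1^\top \hat B_{az}x_h)(p_a^\top y_h)=(\mathbf 1^\top x_h)(\mathbf 1^\top B_{az}y_h)
\tag{2}
$$

for all $a,z$ and all $h$ ending before time $L$. This equation is linear in $x_h\otimes y_h$.

Let $E_t$ be the span of these tensors over histories ending by time $t$. Then $E_0\ne0$ and

$$
E_{t+1}=E_0+\sum_{a,z}(\hat B_{az}\otimes B_{az})E_t .
$$

The increasing sequence $E_t$ is constant from its first repetition, hence from $t=Nn-1\le L-1$. So (2) holds for every history. By induction $Q_{\mathcal M}=Q^b$ at all horizons, contradicting part (ii). ∎

### Proof of Theorem 2

Apply Lemma 2 with the independent observations as letters, $\nu=\nu_0(z_0,\cdot)$, and $M_t=T_{z_t,a_t,z_{t+1}}\mathrm{diag}(p_t)$. Every history along the fixed path has positive probability, and $q(o|h)=P^b(z_{t+1},o|h,a_t)$.

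The rows of the resulting matrix share the observed state $z_t$. In a competing Decoupled POMDP, their vectors $x_h$ are supported on the at most $N$ states with this observed component. The factorization in the proof of Lemma 1 would then give rank at most $N$, contradicting Lemma 2. ∎

### Proof of Theorem 3

Fix an observation $z^*$. For $d\ge1$, let $H_d$ be the matrix $(Q^b(g|h))$ with rows $h\in\mathcal H_d$ and columns $g\in(\mathcal A\times\mathcal Z)^d$ ending in $z^*$. It has $k(km)^{d-1}$ columns and involves horizon $2d$.

**Lemma 3.** *For every separated model there is a constant $C_0$ such that $\|H_dc\|_2\ge e^{-C_0(km)^d}\|c\|_2$ for all $d\ge1$ and all vectors $c$.*

Splitting one state of a separated model into $n-1$ identical copies gives a positive $n$-state model with the same log. So for each $d$, some maximal minor of $H_d$ is a nonzero rational function of the $n$-state parameters. The same point belongs to the larger family with behavior policies $\pi_b(a|u,z)$.

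Outside a countable union of null sets, every $H_d$ therefore has full column rank. Lemma 1 with $d=\lfloor L/2\rfloor$ gives the lower bound. For the upper bound, use all histories up to time $L$ as states, as in the proof of Theorem 1. ∎

### Proof of Proposition 1

Conditional on which trajectories visit $(h,a)$, their next observations are independent with law $P^b(\cdot|h,a)$. By Hoeffding's inequality and a union bound, all intervals cover with probability at least $1-\alpha$. Under $\mathsf H_N$, the true POMDP then passes the test by Lemma 1.

For the second claim, the functions $Q_{\mathcal M}$ on $\mathcal H_L$ with at most $N$ states form a compact set that excludes $Q^b$. Under full support, all intervals shrink almost surely to the true probabilities. Products of points chosen from the intervals then converge uniformly to $Q^b$, so eventually no $\mathcal M$ passes. ∎

### Proof of Theorem 4

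**Part (i).** Choose the least $d$ with $(k(km)^{d-1})^j>N$, and put $L=2d$. Then $(km)^d=O(N^{1/j})$ and $L=O(\log N)$. The matrix $(Q^b(g|h))$ of the product model contains $H_d^{\otimes j}$. This submatrix has more than $N$ columns, and by Lemma 3 its least singular value is at least $e^{-O(N^{1/j})}$.

There are $N^{O(1)}$ conditioning events, each of probability at least $N^{-O(1)}$. By Chebyshev's inequality and a union bound, with probability at least $0.9$ every event is visited and every point of every interval lies within $N^{O(1)}/\sqrt S$ of the truth.

Each matrix entry is a product of $d$ probabilities. A POMDP passing the test would therefore give a matrix of rank at most $N$ within $N^{O(1)}/\sqrt S$ of $H_d^{\otimes j}$ in operator norm. This is impossible when $S\ge\exp(CN^{1/j})$ and $C$ is large.

**Part (ii).** We use one more lemma.

**Lemma 4.** *For every separated model and integer $D\ge1$, there is a POMDP with $2Dm$ states whose law on $\mathcal H_L$, under the observable policy $P^b(a|h)$, is within $\ell_1$ distance $L\epsilon^{D+1}$ of $P^b$ for all $L$.*

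Take $D=\lfloor N^{1/j}/(2m)\rfloor$. The product of $j$ copies of this POMDP, each under its own observable policy, satisfies $\mathsf H_N$. The law of $S$ trajectories from it is within $\ell_1$ distance $jSL\epsilon^{D+1}$ of the true law. Level $0.1$ and power $0.9$ require distance at least $1.6$. Hence $SL\ge j^{-1}\epsilon^{-N^{1/j}/(2m)}$. ∎

## Appendix B: Auxiliary Lemmas

### Proof of Lemma 1

Suppose $\mathcal M$ generates the log under an observable policy $\pi$. Then $P^b(h)=\Pi(h)Q_{\mathcal M}(h)$ and $P^b(h,a)=P^b(h)\pi(a|h)$. Whenever $P^b(h,a)>0$, this gives

$$
P^b(z|h,a)=Q_{\mathcal M}(haz)/Q_{\mathcal M}(h).
$$

The product defining $Q^b$ therefore telescopes to $Q_{\mathcal M}$.

Cutting the matrix product for $Q_{\mathcal M}(hg)$ at the end of $h$ gives $Q^b(g|h)=\ell_g^\top x_h/\mathbf 1^\top x_h$, with $\ell_g,x_h\in\mathbb R^N$. This proves the rank bound.

Under full support, we have just shown that statement 1 implies statement 2. For the converse, run $\mathcal M$ under the policy $P^b(a|h)$. Statements 2 and 3 are equivalent by (1), taking $\pi_e$ uniform and $f$ an indicator for the implication from 3 to 2. ∎

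### Proof of Lemma 2

Suppose all the matrices have rank at most $N$. Call $t$ confounded when $p_t$ is nonconstant. Write $B_{t,z}=O_zM_t$ and $X_t=\{y_h:h\in\mathcal Z^{t+1}\}$. An invertible nonnegative matrix and its transpose both preserve strict positivity, so $X_t\subset\mathbb R^n_{>0}$.

Let $\Gamma$ be the group of positive diagonal matrices generated by the ratios $O_zO_{z'}^{-1}$, and put $Y_t=\Gamma X_t$.

The group contains a matrix $\Lambda$ with distinct diagonal entries. To see this, fix $z'$ and consider $\prod_z(O_zO_{z'}^{-1})^{e_z}$ for $e\in\mathbb Z^m$. Distinct columns of $O$ are not proportional, so equality of two given diagonal entries confines $e$ to a proper hyperplane. Finitely many hyperplanes do not cover $\mathbb Z^m$.

**Step 1: An interval on which identities extend.** Put $d=2N+1$ and $\delta=(N+1)d+1$. Let $I_t$ be the space of homogeneous polynomials of degree $\delta$ that vanish on $X_t$. For each $z$, the map $P\mapsto P\circ B_{t,z}$ injects $I_{t+1}$ into $I_t$. Moreover,

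$$
\dim I_0<(\delta+1)^{n-1}\le(3N)^{2n-2}.
$$

Since $L_N\ge2N(3N)^{2n-2}$, the dimension is constant on some interval $[t_1,t_2]$ with $t_2=t_1+2N\le L_N$. For $t_1\le t<t_2$, all these injections are bijections.

Consequently, a homogeneous polynomial of degree $\delta$ that vanishes on $B_{t,z}X_t$ for one $z$ belongs to $I_{t+1}$. If $P\in I_{t+1}$, then $P\circ(O_zO_{z'}^{-1})$ vanishes on $B_{t,z'}X_t$, so it too belongs to $I_{t+1}$. Thus $I_{t+1}$ is $\Gamma$-invariant, and its members vanish on $Y_{t+1}$.

Call a function on $\mathbb R^n_{>0}$ *small* if it can be written as $P/R$, where $P$ is homogeneous of degree $d+1$ and $R$ is a product of $d$ linear forms with positive coefficients. Fewer factors are allowed, by padding with $\mathbf 1^\top y$. Composition with an element of $\Gamma$ preserves smallness. Clearing denominators gives the following principle.

> **(E)** Let $t_1\le t<t_2$. If a linear combination of at most $N+1$ small functions vanishes on $B_{t,z}X_t$ for one $z$, then it vanishes on $Y_{t+1}$.

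**Step 2: The prediction functions.** In case (i), let $s-1$ be the first confounded time at or after $t_2$. In case (ii), let $s=t_2$. In both cases $s\le L$, and $[t_1,s)$ contains at most $d$ confounded times. Define

$$
(K_{t,z}F)(y)=\frac{\mathbf 1^\top y}{p_t^\top y}\,F(B_{t,z}y),\qquad
F_{t,\emptyset}(y)=\mathbf 1^\top y,\qquad
F_{t,zg}=K_{t,z}F_{t+1,g}.
$$

Induction on $|g|$ gives $q(g|h)=F_{t,g}(y_h)/\mathbf 1^\top y_h$.

For $t_1\le t\le t_2$, let $V_t$ be the span of the *generators* $F_{t,g}$ with $|g|\le s-t$. Each generator is small, because the ratio in $K_{t,z}$ is constant at unconfounded times. The dimension $r_t$ of the restriction $V_t|_{X_t}$ satisfies $1\le r_t\le N$.

**Step 3: Bounded rank forces invariance.** Fix $t_1\le t<t_2$. Choose generators $F_1,\dots,F_r$ forming a basis of $V_{t+1}|_{X_{t+1}}$, where $r=r_{t+1}$. Applying (E) to each generator minus its expansion shows that they are also a basis of $V_{t+1}|_{Y_{t+1}}$.

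For each $z$, the functions $K_{t,z}F_1,\dots,K_{t,z}F_r$ are independent on $X_t$. Indeed, a relation among them gives a relation among the $F_i$ on $B_{t,z}X_t$, which extends to $X_{t+1}$ by (E). Hence $r_t\ge r_{t+1}$.

Suppose $r_t=r_{t+1}$. Then these functions form a basis for every $z$. For any $z,z'$, we can write $K_{t,z}F_i=\sum_l c_{il}K_{t,z'}F_l$ on $X_t$. This says that

$$
F_i\circ(O_zO_{z'}^{-1})-\sum_l c_{il}F_l
$$

vanishes on $B_{t,z'}X_t$. By (E), it vanishes on $Y_{t+1}$. So $V_{t+1}|_{Y_{t+1}}$ is $\Gamma$-invariant.

The sequence $r_t$ drops at most $N-1$ times in $2N$ steps. We may therefore fix $t$ with $t_1<t<t_2$ and $r_{t-1}=r_t=r_{t+1}$. Both $V_t|_{Y_t}$ and $V_{t+1}|_{Y_{t+1}}$ are $\Gamma$-invariant.

**Step 4: Confounding supplies a ratio.** We claim that $V_t|_{Y_t}$ contains a function

$$
G(y)=\frac{p'^\top y}{p^\top y}\,y(1),
$$

where $y(1)$ is the first coordinate of $y$, and $p,p'$ are positive and not proportional.

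In case (i), let $t'<s$ be the first confounded time at or after $t$. Take any word $g$ of length $t'-t$, and let $B$ be the product of the matrices $B_{i,z}$ along it. For some constant $\kappa>0$ and all $z$,

$$
F_{t,gz}(y)=\kappa\,\frac{\mathbf 1^\top By}{p_{t'}^\top By}\,(OM_{t'}By)_z .
$$

The matrix $OM_{t'}B$ has rank $n$. A linear combination over $z$ therefore gives $G$, with $p'=B^\top\mathbf 1$ and $p=B^\top p_{t'}$.

In case (ii), invariance puts every function $\mathbf 1^\top\Lambda^iy$ in $V_{t+1}|_{Y_{t+1}}$. By the Vandermonde determinant, these span all linear forms. Fix $z$, and expand the form $y\mapsto(B_{t,z}^{-1}y)(1)$ in the basis $F_1,\dots,F_r$. Applying $K_{t,z}$ expresses $G$, with $p'=\mathbf 1$ and $p=p_t$, as a combination of at most $N$ generators on $X_t$. By (E) at time $t-1$, the identity holds on $Y_t$.

**Step 5: The contradiction.** Fix $y\in X_t$, and for $i\in\mathbb Z$ put

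$$
c_i=\frac{p'^\top\Lambda^iy}{p^\top\Lambda^iy}=\frac{G(\Lambda^iy)}{\Lambda_{11}^i\,y(1)} .
$$

By invariance, the shifts of $(c_i)$ span a finite-dimensional space. The sequence also has finite limits as $i\to\pm\infty$, determined by the largest and smallest entries of $\Lambda$.

The shifts of $(c_{i+1}-c_i)$ therefore span a finite-dimensional complex space of sequences that tend to zero at both ends. If this space were nonzero, it would contain an eigenvector $(\lambda^i)$ of the shift, with $\lambda\ne0$. No such sequence tends to zero at both ends. So $c_i$ is a constant $c$, and

$$
\sum_u\big(p'(u)-c\,p(u)\big)\,y(u)\,\Lambda_{uu}^i=0\qquad\text{for all }i .
$$

The Vandermonde determinant gives $p'=cp$, a contradiction. ∎

### Proof of Lemma 3

Write $\omega=km$. All implicit constants depend only on the model.

**Rational form of the columns.** Let $\mathcal W$ be the set of nonempty prefixes of words $(a_1,z_1,\dots,a_d,z_d)$, and let $\mathcal W_A$ consist of those ending in an action. Then $|\mathcal W|\le3\omega^d$ and $|\mathcal W_A|\le\omega^d<|\mathcal H_d|$.

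Let $x_h$ be the posterior odds of state $+1$ given $h$. Let $\rho_w=P^b(w|{-1})/P^b(w|{+1})$, where we condition on the state at which $w$ starts. Then

$$
P^b(w|h)=P^b(w|{+1})\,\frac{x_h+\rho_w}{x_h+1}.
$$

For a column $g$, let $w_i$ and $v_i$ be its prefixes ending in $a_i$ and $z_i$. It follows that

$$
Q^b(g|h)=f_g(x_h),\qquad f_g(x)=\kappa_g\prod_{i=1}^d\frac{x+\rho_{v_i}}{x+\rho_{w_i}},
$$

where $\kappa_g=\prod_iP^b(v_i|{+1})/P^b(w_i|{+1})\ge(\min_{z,u}O(z|u))^d$.

**Separation.** A transition acts on both log-odds and log-likelihood ratios by

$$
\phi(x)=2\,\mathrm{artanh}\big(\epsilon\tanh(x/2)\big),\qquad |\phi|\le\Delta/3 .
$$

For strings whose letters are among the numbers $\beta_a,\zeta_z,\beta_a+\zeta_z$, define $[\emptyset]=0$ and $[\sigma_1,\sigma_2,\dots]=\sigma_1+\phi([\sigma_2,\dots])$. The forward and backward recursions give

$$
\log x_h=[\zeta_{z_d},\ \zeta_{z_{d-1}}+\beta_{a_{d-1}},\ \dots,\ \zeta_{z_0}+\beta_{a_0}],
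$$

$$
-\log\rho_{w_i}=[\beta_{a_1},\ \zeta_{z_1}+\beta_{a_2},\ \dots,\ \zeta_{z_{i-1}}+\beta_{a_i}].
$$

The string for $v_i$ is that for $w_i$ followed by $\zeta_{z_i}$. Distinct histories have distinct strings, and so do distinct words of $\mathcal W$.

All values lie in a fixed compact interval, on which $\phi'$ has a positive lower bound. Two distinct strings with no common prefix have values at least $\Delta/3$ apart, including when one is empty. Hence there is $\theta\in(0,1)$ such that two distinct strings whose longest common prefix has length $i$ give values of $x$, or of $\rho$, at least $\theta^{i+1}$ apart.

For $i\ge1$, at most $\omega^{d+1-i}$ histories share their first $i$ letters with a given history. The same bound holds for the words of $\mathcal W$ that share their first $i$ letters with a given $w\in\mathcal W_A$. In both cases, the common prefix lengths sum to at most $2\omega^d$. Therefore

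$$
\prod_{h'\ne h}|x_h-x_{h'}|\ge e^{-O(\omega^d)},\qquad
\prod_{w'\in\mathcal W'}|\rho_w-\rho_{w'}|\ge e^{-O(\omega^d)},
\tag{3}
$$

for every $h\in\mathcal H_d$, every $w\in\mathcal W_A$ and every $\mathcal W'\subseteq\mathcal W\setminus\{w\}$.

**Interpolation.** Given a vector $c$, the function

$$
R(x)=\prod_{w\in\mathcal W_A}(x+\rho_w)\sum_gc_gf_g(x)
$$

is a polynomial of degree less than $|\mathcal H_d|$. Lagrange interpolation at the points $x_h$, together with (3), gives

$$
|R(-\rho_w)|\le e^{O(\omega^d)}\|H_dc\|_\infty\qquad\text{for all }w\in\mathcal W_A .
$$

Fix a column $g$ and take $w=w_d$. Since the last observation is fixed, no other column has $x+\rho_w$ in its denominator. So, by (3),

$$
|R(-\rho_w)|=|c_g|\,\kappa_g\prod_{i=1}^d|\rho_{v_i}-\rho_w|\prod_{w'\in\mathcal W_A\setminus\{w_1,\dots,w_d\}}|\rho_{w'}-\rho_w|\;\ge\; e^{-O(\omega^d)}|c_g| .
$$

Thus $\|c\|_\infty\le e^{O(\omega^d)}\|H_dc\|_\infty$. Passing to Euclidean norms changes only the constant. ∎

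### Proof of Lemma 4

**The filter.** Write $O(z|u)=o_z(1+s_zu)$, so that $|s_z|<1$, $\sum_zo_z=1$ and $\sum_zo_zs_z=0$. Let $\mu_t=\mathbb E^b[u_t|h_{t-1},a_{t-1}]$, with $\mu_0=0$. Given this past, $z_t=z$ has probability $o_z(1+s_z\mu_t)$. The update is $\mu_{t+1}=\psi_{z_ta_t}(\mu_t)$, where

$$
\psi_{za}(\mu)=\epsilon\,\frac{\mu+c_{za}}{1+c_{za}\mu},\qquad c_{za}=\tanh\frac{\zeta_z+\beta_a}{2}.
$$

On the closed complex unit disc, $\psi_{za}$ is analytic and $|\psi_{za}|\le\epsilon$.

**A truncated linear model.** Let $A_{za}[i,l]$ be the coefficient of $(2\mu)^l$ in $o_z(1+s_z\mu)(2\psi_{za}(\mu))^i$. Cauchy's estimate gives

$$
|A_{za}[i,l]|\le2o_z(2\epsilon)^i2^{-l}.
$$

Row $0$ is $o_z(1,s_z/2,0,\dots)$. From now on, $A_{za}$ denotes the truncation to indices $0,\dots,D$. Put $v(\mu)=((2\mu)^i)_{i=0}^D$.

Since $\epsilon\le1/14$, we have $\sum_{i\ge1}(2\epsilon)^i\le1/6$. Row $0$ loses nothing by truncation. So for $|\mu|\le\epsilon$,

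$$
\big\|A_{za}v(\mu)-o_z(1+s_z\mu)\,v(\psi_{za}(\mu))\big\|_1
\le\frac{o_z}{3}\cdot\frac{\epsilon^{D+1}}{1-\epsilon}\le o_z\epsilon^{D+1}.
\tag{4}
$$

**Realization as a POMDP.** Let $\Xi=\{e_0\pm e_l:1\le l\le D\}$, where the $e_l$ are the standard basis vectors. Its convex hull is $\{x:x_0=1,\ \sum_{i\ge1}|x_i|\le1\}$, which contains $v(\mu)$ for $|\mu|\le\epsilon$.

For $\xi\in\Xi$, put $\hat O(z|\xi)=(A_{za}\xi)_0$. This number does not depend on $a$, is at least $o_z/2$, and sums to one over $z$. Also,

$$
\sum_{i\ge1}|(A_{za}\xi)_i|\le2o_z\cdot\tfrac32\cdot\tfrac16=\tfrac{o_z}{2}.
$$

Hence there is a probability kernel $\hat T$ with

$$
A_{za}\xi=\hat O(z|\xi)\sum_{\xi'\in\Xi}\hat T(\xi'|\xi,z,a)\,\xi' .
$$

Define a POMDP on $\Xi\times\mathcal Z$. The state $(\xi,z)$ emits $z$, and under action $a$ it moves to $(\xi',z')$ with probability $\hat T(\xi'|\xi,z,a)\hat O(z'|\xi')$. Initially, $\xi$ is uniform on $\Xi$, with mean $e_0=v(0)$, and $z\sim\hat O(\cdot|\xi)$. Run this POMDP under the policy $P^b(a|h)$.

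**The error.** Given $(h_{t-1},a_{t-1})$, the law of the remaining history is obtained by applying the matrices $A_{za}$ and the policy weights to the mean of $\xi_t$. It is therefore a linear function of that mean. This linear map has $\ell_1$ operator norm at most one, since it sends each point of $\Xi$ to a probability distribution, and each $e_l$ is half the sum or difference of two such points.

Let $P_t$ be the law that draws $(h_{t-1},a_{t-1})$ from $P^b$, draws $\xi_t$ with mean $v(\mu_t)$, and continues in the new POMDP. Then $P_0$ is the law of the new POMDP. Also $P_L=P^b$ on $\mathcal H_L$, because row $0$ is exact.

Summing (4) over $z$, and averaging over the past and the action, gives $\|P_t-P_{t+1}\|_1\le\epsilon^{D+1}$. The triangle inequality over $t=0,\dots,L-1$ completes the proof. ∎
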